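# Complexity of routing problems with release dates on networks of fixed shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an uncapacitated vehicle that makes several trips from a depot and can load each order only after its release date. The goal is to minimize either the completion time or the distance traveled subject to a deadline. For an undirected network with $n$ customers, $\ell$ dead ends and $\mu$ independent cycles, let $\kappa=\ell+2\mu$. We solve both problems in time $O(n^\kappa)$ for every fixed $\kappa\ge2$, and so in time $O(n^2)$ on the line and on the cycle. We then prove that lowering the exponent on any one network shape with $\kappa\ge 2$, for data encoded in binary, would give an exponential improvement over exhaustive search for the satisfiability of polynomial-size Boolean formulas. Unless such an improvement exists, $\kappa$ is the exact exponent of both problems.

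## 1 Introduction

In same-day delivery, parcels keep reaching the depot after the vehicle has begun its work. A dispatcher who sends the vehicle out early may have to cover the same road again, while one who waits may finish late. This trade-off is modeled by the Traveling Salesman Problem with release dates (TSP-rd). The problem contains the TSP, so it is natural to ask how its difficulty depends on the road network.

Archetti, Feillet and Speranza [2] solved the TSP-rd on a line in time $O(n^3)$, both for the completion time and for the distance under a deadline. Reyes, Erera and Savelsbergh [7] gave $O(n^2)$ algorithms for the half-line. The best bounds we know for the line are due to Clementino and de Freitas [4]: $O(n^2)$ for the completion time and $O(n^2\log\log n)$ for the distance. On a *spider*, that is, $k$ paths (*legs*) joined at the depot, minimizing the completion time is the same as scheduling $k$ job families on an unbounded batching machine. Yuan, Liu, Ng and Cheng [9] solved that problem in time $O(n^{k+1})$ for fixed $k$, and proved it strongly NP-hard when $k$ is part of the input.

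This paper extends the result for the line to all undirected networks and gives a matching conditional lower bound. Both results are governed by the number $\kappa$ of dead ends plus twice the number of independent cycles. For fixed $\kappa\ge2$, our algorithms run in time $O(n^\kappa)$. This removes the factor $\log\log n$ from [4], saves a factor $n$ over [9], and covers trees with a bounded number of leaves as well as networks with cycles. For the completion time on the line our upper bound equals that of [4], and what is new there is the lower bound.

Lower bounds of this kind have often been based on the Strong Exponential Time Hypothesis, which concerns clauses of bounded length. That hypothesis was reported to be refuted in October 2026 (see [6, 8]), and we do not use it. Following the approach of Abboud, Hansen, Vassilevska Williams and Williams [1], we start from Boolean formulas of unrestricted depth. We know of no $O((2-\delta)^v)$ algorithm, with $\delta>0$ fixed, for the satisfiability of all polynomial-size formulas in $v$ variables. We prove that time $O(n^{\kappa-\varepsilon})$ for the TSP-rd, even multiplied by a polynomial in the bit length of the numbers, would give one. The numbers in the resulting instances have polylogarithmically many bits.

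Section 2 defines the problems and summarizes the results. Section 3 presents the algorithms and Section 4 the lower bound. Section 5 lists open questions.

## 2 The TSP-rd on a network

Let $G=(V,E)$ be a connected undirected graph with nonnegative edge lengths, which are also traveling times. Vertex $0$ is the depot. The other $n$ vertices are customers, and customer $i$ has a release date $r_i\ge0$.

A *route* is a closed walk from the depot. It may serve any customer that it passes and that is released by its departure time. A *solution* is a sequence of routes that do not overlap in time and together serve all customers. The TSP-rd(time) minimizes the time at which the last route ends. The TSP-rd(distance) asks for a solution of minimum total length that ends by a deadline $T$, or for the answer that none exists. These are the problems of [2] for the shortest-path distances of $G$.

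A *junction* is the depot or a vertex whose degree is not two. The junctions cut $G$ into *roads*, whose interior vertices have degree two. Each road has two *ends*, possibly at the same junction. The *shape* of $G$ is the multigraph of junctions and roads, with the depot marked. A *dead end* is a customer of degree one. With $\ell$ dead ends and $\mu=|E|-|V|+1$, we put
$$\kappa=\ell+2\mu .$$
This number depends only on the shape. Table 1 compares our running times with the earlier ones known to us. Additions and comparisons are counted at unit cost.

| Network | $\kappa$ | Earlier, time | Earlier, distance | This paper, both |
|---|---|---|---|---|
| Line | 2 | $O(n^2)$ [4] | $O(n^2\log\log n)$ [4] | $O(n^2)$ |
| Cycle | 2 | – | – | $O(n^2)$ |
| Spider with $k$ legs | $k$ | $O(n^{k+1})$ [9] | – | $O(n^k)$ |
| Tree with $k$ dead ends | $k$ | – | – | $O(n^k)$ |
| Any network | $\ell+2\mu$ | – | – | $O(n^\kappa)$ |

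*Table 1: Running times for fixed $\kappa\ge2$. Every exponent in the last column is conditionally optimal by Theorem 3.*

## 3 Solving the TSP-rd on a network

Assume $\kappa\ge2$, and number the customers so that $r_1\ge r_2\ge\dots\ge r_n$. We read a solution backward, from its last route to its first, and record the part of the network covered so far.

### 3.1 Properties

A *core* is a set $F$ of roads, possibly empty, that forms a connected subgraph together with the depot. An end is *open* for $F$ if it is attached to this subgraph and its road is not in $F$. Let $O(F)$ be the set of open ends.

**Property 1.** *There are fewer than $2\kappa$ roads, and $|O(F)|\le\kappa$ for every core $F$.*

*Proof:* In the shape, the sum of $\deg-2$ over all junctions is $2\mu-2$. The depot contributes at least $-1$ and the dead ends contribute $-\ell$, so there are at most $\kappa-1$ other junctions. The number of roads is the number of junctions plus $\mu-1$, which is at most $\ell+\kappa+\mu-1<2\kappa$.

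Now shrink $F$ and the depot to one vertex, discarding the roads of $F$. The new vertex has degree $|O(F)|$, the other degrees are unchanged, and $\mu$ does not increase. The same identity gives $|O(F)|-2-\ell\le2\mu-2$. $\square$

For an end $e$, let $n_e$ be the number of interior vertices of its road. Let $d_e(x)$ be the distance along the road from $e$ to the $x$-th of them, with $d_e(0)=0$.

**Definition 1.** A *state* is a pair $X=(F,x)$, where $F$ is a core and $x_e\in\{0,\dots,n_e\}$ for $e\in O(F)$. We put $x_e=0$ for all other ends. The set $V(X)$ consists of the depot, the vertices of $F$, and the first $x_e$ interior vertices from each open end $e$. The *level* $q(X)$ is the smallest customer outside $V(X)$, or $n+1$ if there is none.

There are $2^{O(\kappa)}n^\kappa$ states. We precompute, in time $O(n^2)$, the smallest customer in every interval of every road. The level of a state can then be found in time $O(\kappa)$.

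States also describe routes. For a core $K$, let $c(K)$ be the minimum length of a closed walk from the depot that uses exactly the edges of $K$. In such a walk all edges of a road have multiplicities of the same parity, and multiplicities 1 and 2 suffice. So $c(K)$ is found by testing $2^{|K|}$ choices for even degrees. For a state $Y=(K,y)$ put
$$\lambda(Y)=c(K)+2\sum_{e\in O(K)}d_e(y_e).$$

**Property 2.** *For each state $Y$ there is a route of length $\lambda(Y)$ with vertex set $V(Y)$. Conversely, the vertex set of any route is $V(Y)$ for some state $Y$ such that $\lambda(Y)$ is at most the length of the route.*

*Proof:* For the first claim, add a return trip at each open end to the walk that defines $c(K)$.

For the second, let $K$ be the set of roads all of whose edges are used. This set is a core. The other used edges form pendant paths at open ends of $K$, which define $y$. Each of these edges is traversed at least twice. Removing these traversals leaves a closed walk that uses exactly the edges of $K$. $\square$

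We now define the arcs of a state-space graph $H$. They come in groups.

**Definition 2.** A *bundle* consists of cores $K\subseteq F'$, a set $J\subseteq O(K)\cap O(F')$, and values $z_e\in\{0,\dots,n_e\}$ for $e\in O(F')\setminus J$.

- Its *tails* are the states $(F,x)$ with $F\cup K=F'$ and $x_e=z_e$ for all $e\in O(F')\setminus J$.
- Its *heads* are the states $(F',x')$ with $x'_e=z_e$ for all $e\in O(F')\setminus J$.

The bundle contributes an arc from each tail to each head of larger level. An arc into $(F',x')$ has length $c(K)+2\sum_{e\in J}d_e(x'_e)$.

Within a bundle, the length of an arc depends only on its head. A path $X_0,X_1,\dots,X_m$ in $H$ is *complete* if $X_0=(\emptyset,0)$ and $q(X_m)=n+1$. If its arcs have lengths $\lambda_1,\dots,\lambda_m$, its *distance* is $\lambda_1+\dots+\lambda_m$ and its *completion time* is
$$\max_{1\le s\le m}\big(r_{q(X_{s-1})}+\lambda_1+\dots+\lambda_s\big).\tag{1}$$

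**Property 3.** *Every complete path yields a solution, and every solution yields a complete path, with no increase in distance or in completion time.*

*Proof:* Take a complete path. For its $s$-th arc let $Y_s=(K,y)$, where $y$ agrees with the head on $J$ and is zero elsewhere. Then $\lambda(Y_s)=\lambda_s$ and $V(X_s)\subseteq V(X_{s-1})\cup V(Y_s)$.

Assign each customer $i$ to the smallest $s$ with $i\in V(X_s)$. Then $i\in V(Y_s)$ and $i\ge q(X_{s-1})$, so $r_i\le r_{q(X_{s-1})}$. Perform the routes in the order $Y_m,\dots,Y_1$, starting $Y_s$ as early as possible but not before $r_{q(X_{s-1})}$. This solution ends at time (1).

Conversely, take a solution. Call the smallest customer served by a route its *key*. Consider all solutions that use a subset of the same walks and end no later. Choose one with the fewest routes and, subject to this, the largest sum of keys. Number its routes so that the keys satisfy $q_1<\dots<q_m$.

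Routes $1,\dots,s$ all depart at or after $r_{q_s}$. For every $s$, the solution therefore ends no earlier than $r_{q_s}$ plus the total length of these routes. The order $m,\dots,1$ attains the largest of these bounds, so we may assume that this order is used.

No route $s'<s$ passes customer $q_s$. Otherwise we could transfer $q_s$ to route $s'$ without changing the key or the departure time of $s'$. Route $s$ would become empty or get a larger key, contrary to our choice. On the other hand, routes $1,\dots,s-1$ serve all customers smaller than $q_s$. Hence $q_s$ is the smallest customer that they do not pass.

Let $Y_s=(K,y)$ describe route $s$ as in Property 2. Starting from $X_0$, and writing $X_{s-1}=(F,x)$, define $X_s=(F\cup K,x')$ by $x'_e=\max(x_e,y_e)$ for $e\in O(F\cup K)$. Then $V(X_s)=V(X_{s-1})\cup V(Y_s)$. It follows that $q(X_{s-1})=q_s$ and $q(X_m)=n+1$. The bundle with $J=\{e\in O(F\cup K):y_e>x_e\}$ has an arc from $X_{s-1}$ to $X_s$ of length at most $\lambda(Y_s)$. These arcs form the required path. $\square$

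The graph $H$ has too many arcs to be scanned. We avoid this with a variant of the standard monotone queue. A queue of this kind is used in [4] for the completion time on a line.

**Property 4.** *Suppose that pairs $(a,b)$ arrive with nonincreasing $b$, interleaved with queries $\theta$ that are nondecreasing. Either of the quantities*
$$\text{(i)}\ \ \min\,\max(a,\,b+\theta),\qquad\qquad\text{(ii)}\ \ \min\{a:\ a+b+\theta\le T\},$$
*taken over the pairs received so far, can be reported in constant amortized time per operation.*

*Proof:* Keep a list of pairs in order of arrival. Before appending a new pair, delete from the back all pairs whose $a$ is at least as large. The new pair dominates them. Thus $a$ increases along the list.

For (i), let $(a_1,b_1)$ and $(a_2,b_2)$ be the first two pairs. If $a_2\le b_1+\theta$, the second is at least as good as the first for this query and all later ones, so we delete the first and repeat. Otherwise the first pair has value below $a_2$ and is optimal.

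For (ii), delete the first pair as long as it violates the inequality, since it will violate it in all later queries. The first remaining pair, if any, is optimal. In both cases each pair is deleted at most once. $\square$

Finally, in each bundle with $J\ne\emptyset$ we fix one end $e\in J$. A *row* of the bundle is a maximal set of heads that differ only in coordinate $e$. We shall use two facts.

- A row has at most $n+1$ heads. Their levels and arc lengths are both nondecreasing in coordinate $e$.
- A row is specified by $F'$, $K$, $J$ and at most $\kappa-1$ coordinates. So there are $2^{O(\kappa)}n^{\kappa-1}$ rows in total.

Each state is a tail of $2^{O(\kappa)}$ bundles, because $K$ and $J$ then determine the bundle. A bundle with $J=\emptyset$ has a single head. All such bundles together have $2^{O(\kappa)}n^\kappa$ arcs, which both procedures below scan directly.

### 3.2 A procedure for the TSP-rd(time)

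Put $f(X)=0$ if $q(X)=n+1$. For the other states put
$$f(X)=\min\big\{\max(f(X'),r_{q(X)})+\lambda:\ X\to X'\text{ is an arc of length }\lambda\big\}.$$
Along a fixed path this recursion evaluates (1), and it is nondecreasing in $f(X')$. By Property 3, the optimal completion time is $f(X_0)$.

Group the states by level and process $q=n,n-1,\dots,1$. Each row keeps a list as in Property 4(i). At level $q$ we do the following.

1. In each row, insert the heads $X'$ of level $q+1$, by decreasing coordinate $e$, as pairs $(f(X')+\lambda,\lambda)$.
2. Query each row with $\theta=r_q$, and take the minimum over the rows of each bundle.
3. For each state of level $q$, take the minimum over the bundles of which it is a tail.

In each row the inserted lengths are nonincreasing and the queries are nondecreasing. So each row costs $O(n)$ over the whole computation. Step 3 costs $2^{O(\kappa)}$ per state. An optimal solution is recovered by storing the minimizers.

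**Theorem 1.** *On a network with $\kappa\ge2$, the TSP-rd(time) can be solved in time $2^{O(\kappa)}n^\kappa$.*

### 3.3 A procedure for the TSP-rd(distance)

As in the latest-dispatch recursion of [7], one label per state is enough. Put $g(X_0)=0$ and, for the other states,
$$g(X')=\min\big\{g(X)+\lambda:\ X\to X'\text{ is an arc of length }\lambda,\ \ g(X)+r_{q(X)}+\lambda\le T\big\},$$
where an empty minimum is $+\infty$. The inequality says that the corresponding term of (1) is at most $T$. A shorter path to $X$ allows every extension that a longer one allows. By Property 3, the optimal distance is therefore the minimum of $g$ over the states of level $n+1$. It is infinite exactly when the instance is infeasible.

Process $q=1,\dots,n+1$. Each row keeps a list as in Property 4(ii). At level $q$ we do the following.

1. In each row, take the heads of level $q$ by increasing coordinate $e$. For each of them, query its arc length $\theta=\lambda$ and add $\lambda$ to the answer. Together with the arcs scanned directly, this determines $g$ on level $q$.
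2. For each bundle, compute the minimum $\gamma$ of $g$ over its tails of level $q$. If $q\le n$ and $\gamma$ is finite, insert $(\gamma,r_q)$ into every row of the bundle.

In each row the inserted release dates are nonincreasing and the queries are nondecreasing. Again each row costs $O(n)$ and each state costs $2^{O(\kappa)}$.

**Theorem 2.** *On a network with $\kappa\ge2$, the TSP-rd(distance) can be solved in time $2^{O(\kappa)}n^\kappa$.*

## 4 A conditional lower bound for the TSP-rd

Fix $k\ge2$. Constants in this section may depend on $k$. Let $\Phi$ be a formula in $v$ variables, built from $\sigma$ literal occurrences by binary AND and OR gates. We call $\sigma$ its *size*, and we may assume that $v$ is large.

We construct a spider with $k$ legs and $2^{v/k+O(v/\log v)}\sigma^{O(1)}$ customers that can be served by a deadline $T$ if and only if $\Phi$ is satisfiable. We first introduce a convenient language for describing such instances.

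### 4.1 Scripts

**Definition 3.** A *script* is a list of $m$ *steps*, each assigned to one of the $k$ legs. It is divided into consecutive *blocks*. A block is a single step or a *pair* of steps on different legs. Every leg has at least one step, and its first step is not in a pair.

Each step has a nonempty finite set of *options*, each with an integer *weight*. Unless the step is the last of its leg, each option also has an integer *limit*, which applies to the next step of the same leg. If that next step is in a pair, the option also *requests* the first or the second place in the pair.

An *execution* chooses one option for each step and an order for each pair. The *load* of a step is the total weight chosen up to and including that step, over all legs. The execution is *valid* if every request for a first place is granted and no load exceeds the limit that applies to it. As an exception, the limit is waived for a step that is placed first although the second place was requested.

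Steps correspond to routes in reverse chronological order, and options to the points where the vehicle turns back.

**Property 5.** *Let a script have $m$ steps and $n_0$ options, with weights and limits of absolute value at most $\omega$, where $\omega\ge1$. In time $n_0\,\mathrm{polylog}(n_0\omega)$ one can construct a deadline $T$ and a spider with $k$ legs, at most $n_0+k$ customers and integer data of magnitude $O(m^3\omega)$, such that a solution ending by $T$ exists if and only if the script has a valid execution.*

*Proof:* Put $M=2m\omega+1$ and $L=(2m+1)M$. Let $\beta_i$ be the number of the block that contains position $i$, and let $\theta_t=\sum_{i\le t}(L+\beta_iM)$. An option $o$ in block $\beta$ receives a length and a deadline,
$$\lambda(o)=L+\beta M+\mathrm{weight}(o)\ \ge L,\qquad d(o)=\theta_t+\mathrm{limit}(o).$$
Here $t$ is the position of the next step on the leg of $o$, or the requested position if that step is in a pair. The options of the last step of a leg have $d(o)=\infty$. Each leg also has an *initial deadline* $\theta_t+m\omega$, where $t$ is the position of its first step. This is the smallest deadline of the leg.

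In a sequence of options, the *finishing time* of an entry is the total length up to and including it. Call the sequence a *plan* if:

- each entry finishes by the deadline of the preceding entry of its leg, or by the initial deadline if there is none;
- each leg has an entry with infinite deadline.

*Plans correspond to valid executions.* We show by induction that a plan begins with one option for each step, block after block. Suppose that its first $t$ entries account in this way for the blocks before $\beta$, and let block $\beta$ have $s\in\{1,2\}$ steps.

For each leg of block $\beta$, take its first entry that comes from block $\beta$ or a later block. This entry must meet a deadline of at most $\theta_{t+s}+m\omega$. Any entry beyond position $t+s$ finishes no earlier than
$$\theta_t-m\omega+(s+1)L\ \ge\ \theta_{t+s}+M-m\omega\ >\ \theta_{t+s}+m\omega .$$
So these $s$ entries fill positions $t+1,\dots,t+s$. If one of them came from a later block, entry $t+s$ would also finish no earlier than $\theta_{t+s}+M-m\omega$, which is too late. This completes the induction.

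In an execution, position $t$ finishes at $\theta_t$ plus its load. Consecutive values of $\theta_t$ differ by more than $2m\omega$. So a deadline that refers to position $t$ is always met at an earlier position and never at a later one. At position $t$ it is met exactly when the load respects the limit, and an initial deadline is always met there. Hence a plan exists if and only if a valid execution exists.

*The instance.* Let $T=\theta_m+m\omega$. For every leg and every finite deadline $d$ of that leg, including the initial one, create a customer on the leg. Its release date is $T-d\ge0$, and its distance from the depot is
$$\tfrac12\min\{\lambda(o):\ o\text{ belongs to the leg and }d(o)>d\}.$$
At the end we double all data to make them integers.

*From a plan to a solution.* Keep the first $m$ entries of the plan. For an entry $o$ with finishing time $t\le T$, depart at time $T-t$, visit the customers of its leg within distance $\lambda(o)/2$, and return. These routes do not overlap, and they end by $T$. For the customer created for $d$, consider the first entry of its leg with deadline above $d$. It finishes by $d$, so its route departs at or after $T-d$. That route also reaches the customer.

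*From a solution to a plan.* Split the routes at the depot, so that each stays on one leg. Scan them from last to first. Keep a current deadline $d_h$ for each leg $h$, starting with its initial deadline. We maintain the invariant that, while $d_h$ is finite, no route scanned so far reaches the customer created for $d_h$.

Suppose that the next route reaches this customer and turns back at distance $\delta$. Among the options of leg $h$ with length at most $2\delta$, append one with the largest deadline, which exceeds $d_h$. The customer is served by this route or by one that departs earlier. So all routes scanned, including this one, lie in the time interval $[T-d_h,T]$, and the new entry finishes by $d_h$. Replacing $d_h$ by the deadline of the new entry restores the invariant. All other routes are skipped. Since every customer is reached, all $d_h$ are infinite at the end, and we have a plan. $\square$

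### 4.2 Encoding the formula

Let $P$ be the prefix-sum operator on $\mathbb Z^k$, and write
$$(Pz)_h=z_1+\dots+z_h,\qquad S(z)=z_1+\dots+z_k,\qquad y_j(\xi)=(P^j\xi)_k .$$
For $k=2$, the sequence $y_j(\xi)=\xi_2+j\xi_1$ is an arithmetic progression. We evaluate $\Phi$ with a small counter that reads this sequence and is updated by nondecreasing maps. The simulation of formulas by such maps is known from the study of planar and monotone branching programs [3, 5]. We include the short argument and combine it with a standard Chinese remainder encoding.

**Property 6.** *One can construct integers $N\le2^{v/k+O(v/\log v)}$ and $\nu=O(\sigma v^2)$, and nondecreasing maps $\varphi_j(y,\cdot)$ of $\{-\sigma,\dots,\sigma\}$ into itself, for $0\le j<\nu$ and $y\in\mathbb Z$, that can be evaluated in polynomial time and have the following properties. Call $\xi\in\mathbb Z^k$ accepted if the sequence*
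$$s_0=0,\qquad s_{j+1}=\varphi_j(y_j(\xi),s_j)$$
*has $s_\nu<0$. If some $\xi$ is accepted, then $\Phi$ is satisfiable. If $\Phi$ is satisfiable, then some $\xi\in\{0,\dots,N-1\}^k$ is accepted.*

*Proof:* To each subformula of height $d$, where literals have height 1, we attach a sequence of nondecreasing maps of the integers. Each map depends on at most one variable, sends $[-d,d]$ into itself and fixes all other integers. The composition sends $0$ to a negative number if the subformula is true, and to a positive number if it is false.

For a literal, send $0$ to $-1$ if it is true and to $1$ if it is false, and fix everything else. For $\Phi_1\wedge\Phi_2$ of height $d$, first apply the maps of $\Phi_1$. Then send $[-(d-1),0]$ to $0$ and $[1,d-1]$ to $d$, fixing everything else. Finally apply the maps of $\Phi_2$, which fix $d$. The case of an OR gate is symmetric. For $\Phi$ we obtain $2\sigma-1$ maps, and the height is at most $\sigma$.

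Next write $P=I+Q$, where $Q$ has ones below the diagonal and zeros elsewhere. For $i<k$, the number $(Q^i\xi)_k$ is $\xi_{k-i}$ plus an integer combination of $\xi_1,\dots,\xi_{k-i-1}$. Also $y_j=\sum_{i\le j}\binom ji(Q^i\xi)_k$. Both transformations are triangular with unit diagonal. So $\xi\mapsto(y_0,\dots,y_{k-1})$ is a bijection modulo every prime $p$. If $p\ge k$, then $P^p\equiv I+Q^p=I \pmod p$, and hence
$$y_{j+p}(\xi)\equiv y_j(\xi)\pmod p.\tag{2}$$

Let $w=\lceil2\log_2v\rceil$. Choose $\lceil v/(kw)\rceil$ primes in $[2^w,2^{w+1})$. For large $v$ they exist by the prime number theorem and are at least $k$. Their product $N$ satisfies the stated bound.

Give each variable its own triple $(p,j,i)$, where $p$ is a chosen prime, $0\le j<k$ and $0\le i<w$. A vector $\xi$ assigns to this variable bit $i$ of $y_j(\xi)\bmod p$. By the bijection above and the Chinese remainder theorem, every assignment arises from some $\xi\in\{0,\dots,N-1\}^k$.

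By (2), the variable can be read from $y_{j'}(\xi)$ whenever $j'\equiv j\pmod p$. We can therefore place the $2\sigma-1$ maps at increasing indices, with gaps of at most $2^{w+1}=O(v^2)$, so that each can read its variable. All other indices receive the identity map. $\square$

### 4.3 A script that evaluates the formula

Put $Z=N(\nu+k)^k$. This bounds the coordinates of $P^j\xi$ for $j\le\nu$ and $\xi\in\{0,\dots,N-1\}^k$. Define
$$R=8k(\nu+1)(kZ+\sigma),\qquad \eta_j=R^{\nu-j},\qquad A_j=R^{2\nu+1-j}\quad(0\le j\le\nu),\qquad A_{\nu+1}=0.$$

The script begins with rounds $j=\nu,\nu-1,\dots,0$, in this order, followed by a *closing round*. Each round consists of one single step for each of the legs $1,\dots,k$, in this order.

*Options.* In round $j$, leg $h$ chooses an integer $z^j_h\in[0,Z]$. Leg $k$ also chooses an integer $s^j\in[-\sigma,\sigma]$, subject to $s^\nu<0$ and $s^0=0$. In the closing round, leg $h$ chooses an integer $u_h\in[-kN,kN]$.

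*Weights.* In round $j$, the option of leg $h$ has weight
$$\big(A_j-(k-h+1)A_{j+1}\big)\,z^j_h .$$
For $h=k$ and $j<\nu$ we add the *counter term* $\eta_j\varphi_j(z^j_k,s^j)$. In the closing round the weight is $A_0u_h$.

*Limits.* For $0\le j<\nu$, the options of round $j+1$ impose on round $j$ the limits
$$A_j\big(z_h^{j+1}+\tfrac12\big)\quad\text{for }h<k,\qquad\qquad A_jz_k^{j+1}+\eta_j\big(s^{j+1}+\tfrac12\big)\quad\text{for }h=k.$$
The option of leg $h$ in round $0$ imposes on the closing round the limit $kA_0z^0_h+A_\nu/2$.

**Property 7.** *If $\Phi$ is satisfiable, these rounds have a valid execution with $S(Pu)=0$. If they have a valid execution with $S(Pu)\ge0$, then $\Phi$ is satisfiable.*

*Proof:* Fix any choice of options. The load of leg $h$ in round $j$ is $A_j(Pz^j)_h$ plus a remainder. Each of at most $k(\nu+1)$ steps contributes at most $(kZ+\sigma)A_j/R$ to the remainder in absolute value. So the remainder is smaller than $A_j/4$ in absolute value. The same holds for $\eta_j(s^{j+1}+\frac12)$. Hence, for $j<\nu$, the limit on leg $h$ in round $j$ implies
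$$(Pz^j)_h\le z^{j+1}_h,\tag{3}$$
and for $h<k$ it is equivalent to (3).

Without its counter term, round $j$ has total weight $A_jS(z^j)-A_{j+1}S(Pz^j)$. The load at the end of round $j$ is therefore $A_jS(z^j)+\Delta_j+\rho_j$, where
$$\Delta_j=\sum_{i=j}^{\nu-1}A_{i+1}\,S\big(z^{i+1}-Pz^i\big),\qquad \rho_j=\sum_{i=j}^{\nu-1}\eta_i\,\varphi_i(z^i_k,s^i).$$
By the choice of $R$, we have $|\rho_{j+1}|<\eta_j/4$ and $|\rho_0|<A_\nu/4$.

Suppose that (3) holds with equality for all $j$ and $h$. Then $\Delta_j=0$ and $S(z^j)=z_k^{j+1}$. In this case the limit on leg $k$ in round $j$ is equivalent to
$$\varphi_j(z^j_k,s^j)\le s^{j+1}.\tag{4}$$

For any choice of options, the limits in the closing round read
$$A_0\big(S(z^0)+(Pu)_h\big)+\Delta_0+\rho_0\ \le\ kA_0z^0_h+A_\nu/2\qquad(h=1,\dots,k).\tag{5}$$

If $\Phi$ is satisfiable, take an accepted $\xi\in\{0,\dots,N-1\}^k$ and choose $z^j=P^j\xi$ and $s^j=s_j$. Put $u_1=k\xi_1-S(\xi)$, and $u_h=k(\xi_h-\xi_{h-1})$ for $h>1$. Then $|u_h|\le kN$ and $(Pu)_h=k\xi_h-S(\xi)$, so $S(Pu)=0$. Conditions (3) and (4) hold with equality, and (5) reduces to $\rho_0\le A_\nu/2$. The execution is valid.

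Conversely, take a valid execution with $S(Pu)\ge0$. Summing (5) over $h$ gives
$$A_0S(Pu)+k(\Delta_0+\rho_0)\le kA_\nu/2,$$
so $\Delta_0<A_\nu$. Any strict inequality in (3) would give $\Delta_0\ge A_\nu$. Hence $z^j=P^j\xi$ for all $j$, where $\xi=z^0$, and (4) holds. Since the maps are nondecreasing, induction gives $s_j\le s^j$ for all $j$. Thus $s_\nu<0$ and $\xi$ is accepted. $\square$

### 4.4 A script that checks a sum

It remains to enforce $S(Pu)=\sum_h(k-h+1)u_h\ge0$. This is the only place where pairs are needed.

Let $C$ be the smallest power of two above $k^2N$. After the closing round, we say that leg $h<k$ *holds* the integer $(k-h+1)u_h+C\in[0,2C)$, and that leg $k$ holds $u_k-(k-1)C\in[-kC,kC]$. These integers add up to $S(Pu)$. We move them to leg $k$, one binary digit at a time.

Let $D\le C$ be a power of two. Suppose that the latest option of leg $h$ holds $a=\tau_0D+x_0$, with $\tau_0\in\{0,1\}$ and $0\le x_0<D$. Suppose that the latest option of leg $k$ holds $b\in[-kC,kC]$. Let $W$ be the sum, over all steps so far, of the largest absolute weight of an option. Put
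$$\Gamma_i=4(W+1)(16kC)^{i-1}\quad(1\le i\le 8),\qquad \Gamma=\Gamma_8 .$$

A *transfer* consists of the seven steps of Table 2. Step $i$ chooses an integer $x_i$, which lies in $[0,D)$ on leg $h$ and in $[-kC,kC]$ on leg $k$. Steps 1 to 5 also choose a bit $\tau_i$. Each limit in the table depends only on the preceding option of the same leg, as Definition 3 requires.

| Step | Leg | Weight | Limit applying to the step |
|---|---|---|---|
| 1 | $h$ | $\tau_1\Gamma+\Gamma_1x_1$ | $\tau_0\Gamma+\Gamma_1(x_0+\frac12)$ |
| 2 | $k$ | $(1-\tau_2)\Gamma+\Gamma_2x_2$ | $\Gamma+\Gamma_2(b+\frac12)$ |
| 3 | $k$ | $2(1-\tau_3)\Gamma+\Gamma_3x_3$ | $(3-2\tau_2)\Gamma+\Gamma_3(x_2+\frac12)$ |
| 4 | $h$ | $(1-\tau_4)\Gamma+\Gamma_{4+\tau_4}x_4$ | $(4-3\tau_1)\Gamma+\Gamma_{4+\tau_1}(x_1+\frac12)$ |
| 5 | $k$ | $(1-\tau_5)\Gamma+\Gamma_{5-\tau_5}x_5$ | $(5-4\tau_3)\Gamma+\Gamma_{5-\tau_3}(x_3+\frac12)$ |
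| 6 | $h$ | $\Gamma_6x_6$ | $(5-4\tau_4)\Gamma+\Gamma_6(x_4+\frac12)$ |
| 7 | $k$ | $\Gamma_7x_7$ | $(5-4\tau_5)\Gamma+\Gamma_7(x_5+\tau_5D+\frac12)$ |

*Table 2: A transfer from leg $h$ to leg $k$.*

Steps 4 and 5 form a pair. Step 1 requests the first place if $\tau_1=0$, and the second place otherwise. Step 3 requests the first place if $\tau_3=1$, and the second place otherwise. After the transfer, leg $h$ holds $x_6$ and leg $k$ holds $x_7$.

**Property 8.** *Whatever the earlier choices are, a valid execution of the transfer has $x_6+x_7\le a+b$. If $b+\tau_0D\le kC$, there is a valid execution with $x_6=x_0$ and $x_7=b+\tau_0D$.*

*Proof:* Each load and each limit is the sum of the explicit multiples of $\Gamma$ in the table and a remainder of absolute value less than $\Gamma/2$. So a limit is violated if the coefficient of $\Gamma$ is larger in the load than in the limit, and it is respected if that coefficient is smaller.

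In a valid execution, step 2 gives $\tau_1\le\tau_2$. Step 3 gives $\tau_1+\tau_2\le2\tau_3$, and so $\tau_2\le\tau_3$. If $\tau_1=0$ and $\tau_3=1$, both legs request the first place, which is impossible. Thus $\tau_1=\tau_2=\tau_3=:\tau$. Both requests are then granted, so no limit is waived. The coefficient of $\Gamma$ in the load of step 3 is $3-2\tau$.

If $\tau=1$, both limits in the pair have coefficient 1, which forces $\tau_4=\tau_5=1$. If $\tau=0$, the loads of steps 6 and 7 have coefficient at least 3, which forces $\tau_4=\tau_5=0$. So all five bits equal $\tau$.

Now consider any execution in which all five bits equal $\tau$ and the requests are granted. At steps 2 to 7, load and limit have the same coefficient of $\Gamma$. These coefficients are $1,3,4,5,5,5$ if $\tau=0$, and they all equal 1 if $\tau=1$.

The step in the $i$-th position of the transfer has scale $\Gamma_i$ in both its weight and its limit. Apart from the multiples of $\Gamma$, everything before it contributes at most
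$$W+kC(\Gamma_1+\dots+\Gamma_{i-1})<\Gamma_i/2$$
to its load in absolute value. Step 1 is thus valid exactly when $\tau<\tau_0$, or $\tau=\tau_0$ and $x_1\le x_0$. Altogether, validity is equivalent to
$$\tau D+x_1\le a,\qquad x_6\le x_4\le x_1,\qquad x_5\le x_3\le x_2\le b,\qquad x_7\le x_5+\tau D .$$
These inequalities give $x_6+x_7\le a+b$. For the second claim, take $\tau=\tau_0$ and make all of them equalities. $\square$

### 4.5 The reduction

After the rounds of Section 4.3, append transfers with $D=C,C/2,\dots,1$ for leg 1, then for leg 2, and so on up to leg $k-1$. In the very last step, offer only the option $x_7=0$. At the end of this script every leg holds $0$.

By Property 8, the sum of the integers held never increases in a valid execution. So every valid execution has $S(Pu)\ge0$. Conversely, if $S(Pu)=0$, all transfers can be carried out without loss. The integer held by leg $k$ then increases to $0$ and stays in its range. With Property 7, this shows that the script has a valid execution if and only if $\Phi$ is satisfiable.

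**Theorem 3.** *Fix a shape with $\kappa\ge2$ and constants $0<\varepsilon\le1$ and $c$. Suppose that the TSP-rd(time) or the TSP-rd(distance) can be solved in time $O(n^{\kappa-\varepsilon}\log^c(nU))$ on all networks of this shape with integer data at most $U$. Then the satisfiability of a formula with $v$ variables and size $\sigma$ can be decided in time*
$$2^{(1-\varepsilon/\kappa)v+O(v/\log v)}\,\sigma^{O(1)}.$$

*Proof:* Build the script above with $k=\kappa$. It has $O(\nu+\log C)$ steps, each with $O(\sigma Z+C)$ options. The numbers of Section 4.3 have $O(\nu\log R)$ bits. Each of the $O(\log C)$ transfers adds $O(\log C)$ bits. Property 5 therefore gives, in time $N(\sigma v)^{O(1)}$, a spider with $\kappa$ legs and
$$n\le N(\sigma v)^{O(1)},\qquad \log U\le(\sigma v)^{O(1)}.$$
It can be served by time $T$ if and only if $\Phi$ is satisfiable.

To obtain the prescribed shape, choose a spanning tree of the shape and proceed as follows.

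- Lay one leg along each of the $\ell$ roads leading to a dead end, with its farthest customer at the dead end.
- On each of the $\mu$ roads outside the tree, lay one leg from each end, and join the two tips by an edge of length $T+1$.
- Make every other road a single edge of length zero. Give release date zero to the customers at junctions that are not dead ends.

This uses exactly $\ell+2\mu=\kappa$ legs, all attached at distance zero from the depot. No solution ending by $T$ uses an edge of length $T+1$, and the added customers are served at no cost. So the new instance is equivalent to the spider.

An algorithm for either objective decides whether a solution ending by $T$ exists. Since $\kappa-\varepsilon\ge1$, the total time is $N^{\kappa-\varepsilon}(\sigma v)^{O(1)}$. The bound on $N$ in Property 6 completes the proof. $\square$

**Corollary 1.** *Assume that there is no $\delta>0$ such that, for every $c$, the satisfiability of formulas with $v$ variables and size at most $v^c$ can be decided in time $O((2-\delta)^v)$. Then, on every fixed shape with $\kappa\ge2$, the optimal exponent of $n$ for both the TSP-rd(time) and the TSP-rd(distance) is $\kappa$, even if factors polynomial in $\log U$ are allowed. In particular, it is 2 on the line and on the cycle.*

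## 5 Conclusions and future research

Both versions of the TSP-rd are solvable in polynomial time on every network of fixed shape. Each dead end adds one to the exponent, and each independent cycle adds two. Under the assumption of Corollary 1, this exponent cannot be lowered for any shape with $\kappa\ge2$. Applied to spiders, the same two results determine the exponent of the batch scheduling problem of [9] for every fixed number $k\ge2$ of families, under the same assumption.

Some questions remain. The numbers in our reduction are not bounded by a polynomial in $n$, so a subquadratic algorithm on the line is not excluded for polynomially bounded data. Theorem 3 also leaves room for savings by logarithmic factors. Finally, it would be interesting to know whether the exponent $\kappa$ can be kept when each order has a service guarantee, as in [7].

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. *Proceedings of STOC*, 2016.

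[2] C. Archetti, D. Feillet, M. G. Speranza. Complexity of routing problems with release dates. *European Journal of Operational Research*, 247(3):797–803, 2015.

[3] D. A. M. Barrington, C.-J. Lu, P. B. Miltersen, S. Skyum. Searching constant width mazes captures the AC⁰ hierarchy. *Proceedings of STACS*, 1998.

[4] T. Clementino, R. de Freitas. Improving polynomial bounds for the Graphical Traveling Salesman Problem with release dates on paths. arXiv:2502.02680, 2025.

[5] D. Doron, R. Meka, O. Reingold, A. Tal, S. Vadhan. Pseudorandom generators for read-once monotone branching programs. *Proceedings of APPROX/RANDOM*, 2021.

[6] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[7] D. Reyes, A. Erera, M. Savelsbergh. Complexity of routing problems with release dates and deadlines. *European Journal of Operational Research*, 266(1):29–34, 2018.

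[8] Unpredictability in fine-grained complexity: the linear and quasilinear witness hypotheses. arXiv:2612.19657, 2026.

[9] J. J. Yuan, Z. H. Liu, C. T. Ng, T. C. E. Cheng. The unbounded single machine parallel batch scheduling problem with family jobs and release dates to minimize makespan. *Theoretical Computer Science*, 320(2–3):199–212, 2004.
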